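\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of simultaneous decoding for entanglement-assisted classical communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Wilde proved that a simultaneous decoder achieves the Hsieh-Devetak-Winter rate region of an entanglement-assisted multiple access channel with two senders. We give a short proof of their theorem in its original setting of finite-dimensional systems and average error probability. The random codes are the same, and the decoder is the square-root measurement of the received states. We split the Gram matrix of these states according to the set of senders whose messages differ, and we bound each piece with two applications of H\"{o}lder's inequality. Each piece has its own test, so that tests for different kinds of error never have to be combined. The proof needs no Hayashi-Nagaoka inequality, tilted subspaces, or enlargement of the output space, and it reads the same for any fixed number of senders. The same packing argument also recovers simultaneous decoding for unassisted classical communication.
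\end{abstract}

When a sender and a receiver share entanglement, the classical capacity of the quantum channel between them is a maximized quantum mutual information~\cite{BSST02}. Hsieh, Devetak, and Winter carried this result of Bennett \textit{et al}.\ over to a channel $\mathcal{N}^{A'B'\rightarrow C}$ from two senders, Alice and Bob, to one receiver, Charlie~\cite{HDW08}. If Charlie shares copies of a pure state $\phi^{A'A}$ with Alice and copies of a pure state $\psi^{B'B}$ with Bob, then all nonnegative rates satisfying
\begin{equation}
R_1\leq I(A;C|B)_\rho,\qquad R_2\leq I(B;C|A)_\rho,\qquad R_1+R_2\leq I(AB;C)_\rho
\tag{$\ast$}\label{eq:pentagon}
\end{equation}
are achievable, where $\rho^{ABC}\equiv\mathcal{N}(\phi\otimes\psi)$. Their proof reaches the corners of this pentagon by decoding one sender after the other, and it fills in the rest by time-sharing. The main theorem of Xu and Wilde~\cite[Theorem~4]{XW11} is that a \textit{simultaneous} decoder achieves the whole pentagon: each sender draws a single random codebook, and one measurement recovers both messages.

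A simultaneous decoder has to guard against three kinds of error, because a wrong message pair can be wrong for Alice only, for Bob only, or for both. It is easy to find a test that excludes any one kind. A classical decoder then demands that a candidate pass all three tests, but the three quantum tests need not commute.

Earlier proofs handle this obstacle in one of two ways. For two senders, one can arrange typical projectors carefully enough that a single decoder controls all three errors. Xu and Wilde did so in the assisted case, and Fawzi \textit{et al}.~\cite{FHSSW12} and Sen~\cite{S11} did so in the unassisted case. For more senders, Qi \textit{et al}.~\cite{QWW17} reduced the problem to finding one test against several alternatives, and Sen~\cite{S18} solved it by tilting subspaces inside a larger Hilbert space. The simplest general proof that we know of is a recent one of Wilde~\cite{W26}, which combines Sen's tilting with Cheng's analysis of the square-root measurement~\cite{C23}.

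The present paper shows that one can avoid combining the tests at all. The argument has two parts:

\begin{enumerate}
\item A packing bound for the square-root measurement of any finite family of states indexed by message tuples, in which each kind of error contributes a separate term with its own test.

\item One typicality estimate for the Hsieh-Devetak-Winter codes, which covers every kind of error.
\end{enumerate}

The first part builds on two known ideas. Montanaro, following Barnum and Knill~\cite{BK02}, bounded the error of the square-root measurement by the trace norm of the off-diagonal part of a Gram matrix, on the way to a bound by pairwise fidelities~\cite[proof of Lemma~3]{M19}. (The use of Gram matrices in coding theorems goes back to Hausladen \textit{et al}.~\cite{HJSWW96}.) Colomer and Winter~\cite{CW23} and Cheng, Gao, and Berta~\cite{CGB23} avoided simultaneous smoothing in multiparty decoupling and convex splitting by expanding a difference of states over subsets of the parties and treating each term separately. Our contribution is to apply an expansion of this kind to the Gram matrix, where its terms are exactly the kinds of decoding error, and to bound each term row by row with a single test. The format of the resulting bound, with a fixed family of states and one test for each message tuple and kind of error, is that of Ref.~\cite{W26}.

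The second part uses only the standard properties of types and typical subspaces. We carry it out for any fixed number $k$ of senders, because this costs nothing extra. The rate regions that we obtain are known~\cite{HDW08,SHGZZ21,S18,W26}, and what we offer is the proof. All Hilbert spaces are finite-dimensional, and logarithms are to base two.

\section{Packing Argument for a Simultaneous Decoder}
\label{sec:packing}

We need two facts about the trace norm $\Vert X\Vert_1\equiv\Tr\sqrt{X^\dag X}$ and the Hilbert-Schmidt norm $\Vert X\Vert_2\equiv\sqrt{\Tr\{X^\dag X\}}$. The first is H\"{o}lder's inequality $\Vert XY\Vert_1\leq\Vert X\Vert_2\Vert Y\Vert_2$, which holds for rectangular matrices. The second is the Powers-St\o rmer inequality~\cite{PS70}: for $P,Q\geq0$,
\begin{equation}
\big\Vert\sqrt{P}-\sqrt{Q}\big\Vert_2^2\leq\Vert P-Q\Vert_1.
\label{eq:PS}
\end{equation}
We recall its standard proof. With $X\equiv\sqrt{P}-\sqrt{Q}$ and $Y\equiv\sqrt{P}+\sqrt{Q}$, we have $P-Q=(XY+YX)/2$, so that $\Vert P-Q\Vert_1\geq\Tr\{\operatorname{sgn}(X)(P-Q)\}=\Tr\{|X|Y\}\geq\Tr\{X^2\}$. The last step follows from $Y\geq\pm X$ by evaluating the trace in an eigenbasis of $X$.

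Let sender $i\in\{1,\ldots,k\}$ have a finite message set $\M_i$, and put $\M\equiv\M_1\times\cdots\times\M_k$. For a tuple $m\in\M$ and a set $S\subseteq\{1,\ldots,k\}$ of senders, let $\M(m,S)$ be the set of tuples that differ from $m$ in exactly the coordinates in $S$. Given states $\{\sigma_m\}_{m\in\M}$, their square-root measurement and its average error probability are
\begin{equation}
\Lambda_m\equiv\Omega^{-1/2}\sigma_m\Omega^{-1/2},\qquad
\bar{p}_e\equiv\frac{1}{|\M|}\sum_m\Tr\{(I-\Lambda_m)\sigma_m\},
\label{eq:SRM}
\end{equation}
where $\Omega\equiv\sum_m\sigma_m$ and the inverse is taken on the support. The projector onto the kernel of $\Omega$ completes the measurement, and this outcome never occurs.

\begin{theorem}[Simultaneous Packing]
\label{thm:packing}
Let $\{\sigma_m\}_{m\in\M}$ be states on a Hilbert space $\mathcal{H}$. For each $m\in\M$ and each nonempty set $S$ of senders, let $K_{S,m}$ be any operator on $\mathcal{H}$, and define
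\begin{align}
\alpha_S&\equiv\frac{1}{|\M|}\sum_m\big\Vert\sqrt{\sigma_m}\,(I-K_{S,m})\big\Vert_2^2,\\
\beta_S&\equiv\frac{1}{|\M|}\sum_m\sum_{m'\in\M(m,S)}\Tr\big\{K_{S,m}\,\sigma_{m'}K_{S,m}^\dag\big\}.
\end{align}
Then the square-root measurement in (\ref{eq:SRM}) satisfies
\begin{equation}
\bar{p}_e\leq\sum_{S\neq\emptyset}\left(2^{|S|}\sqrt{\alpha_S}+\sqrt{\beta_S}\right).
\label{eq:packing}
\end{equation}
\end{theorem}

One should think of $K_{S,m}$ as a test that accepts $\sigma_m$ and rejects the competitors in $\M(m,S)$. It need not reject any other competitor, and the decoder does not depend on it.

\medskip
\begin{proof}
Let $V\equiv\sum_m\langle m|\otimes\sqrt{\sigma_m}$, where $|m\rangle\equiv|m_1\rangle\cdots|m_k\rangle$ runs over an orthonormal product basis. Then $VV^\dag=\Omega$, and the Gram matrix of the states is
\begin{equation}
G\equiv V^\dag V=\sum_{m,m'}|m\rangle\langle m'|\otimes\sqrt{\sigma_m}\sqrt{\sigma_{m'}}.
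\end{equation}
The operator $V^\dag\Omega^{-1/2}V$ is positive and squares to $G$, so it equals $\sqrt{G}$. Its $(m',m)$ block is $\sqrt{\sigma_{m'}}\,\Omega^{-1/2}\sqrt{\sigma_m}$, whose squared Hilbert-Schmidt norm is the probability $\Tr\{\Lambda_{m'}\sigma_m\}$ of decoding $m$ as $m'$.

Let $\Delta_S$ be the linear map on block matrices that keeps the blocks $(m,m')$ with $m'\in\M(m,S)$ and sets the others to zero. Then
\begin{equation}
|\M|\,\bar{p}_e
=\sum_{m'\neq m}\big\Vert(\sqrt{G})_{m',m}\big\Vert_2^2
\leq\big\Vert\sqrt{G}-\sqrt{\Delta_\emptyset(G)}\big\Vert_2^2
\leq\Vert G-\Delta_\emptyset(G)\Vert_1
\leq\sum_{S\neq\emptyset}\Vert\Delta_S(G)\Vert_1.
\label{eq:union}
\end{equation}
The first inequality holds because $\Delta_\emptyset(G)=\sum_m|m\rangle\langle m|\otimes\sigma_m$ has a block-diagonal square root, and the second is (\ref{eq:PS}). (These two steps are as in Ref.~\cite{M19}.) The third is the triangle inequality, since the maps $\Delta_S$ sum to the identity.

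Let $\mathcal{D}_i$ be the map that erases the blocks with $m_i\neq m_i'$. It is an average of conjugations by diagonal unitaries on the $i$th message register, so it does not increase the trace norm of any matrix. Since
\begin{equation}
\Delta_S=\prod_{i\in S}(\id-\mathcal{D}_i)\prod_{i\notin S}\mathcal{D}_i,
\label{eq:dephasing}
\end{equation}
we have $\Vert\Delta_S(X)\Vert_1\leq2^{|S|}\Vert X\Vert_1$ for every $X$.

Now fix $S\neq\emptyset$, put $W\equiv\sum_m\langle m|\otimes K_{S,m}^\dag\sqrt{\sigma_m}$, and write $G=(V-W)^\dag V+W^\dag V$. For the first summand, H\"{o}lder's inequality gives
\begin{equation}
\big\Vert\Delta_S\big((V-W)^\dag V\big)\big\Vert_1
\leq2^{|S|}\,\Vert V-W\Vert_2\,\Vert V\Vert_2
=2^{|S|}\,|\M|\sqrt{\alpha_S},
\label{eq:alpha}
\end{equation}
because $\Vert V-W\Vert_2^2=|\M|\alpha_S$ and $\Vert V\Vert_2^2=|\M|$. For the second summand, we factor each block row:
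\begin{equation}
\Delta_S(W^\dag V)=\sum_m\Big(|m\rangle\otimes\sqrt{\sigma_m}\Big)\Big(\sum_{m'\in\M(m,S)}\langle m'|\otimes K_{S,m}\sqrt{\sigma_{m'}}\Big).
\end{equation}
The left factor has Hilbert-Schmidt norm one. Applying H\"{o}lder's inequality to each row, and then the concavity of the square root, we obtain
\begin{equation}
\big\Vert\Delta_S(W^\dag V)\big\Vert_1
\leq\sum_m\Big(\sum_{m'\in\M(m,S)}\Tr\big\{K_{S,m}\,\sigma_{m'}K_{S,m}^\dag\big\}\Big)^{1/2}
\leq|\M|\sqrt{\beta_S}.
\label{eq:beta}
\end{equation}
Substituting the sum of (\ref{eq:alpha}) and (\ref{eq:beta}) into (\ref{eq:union}) proves the theorem.
\end{proof}

\section{Simultaneous Decoding for Entanglement-Assisted Communication}
\label{sec:ea}

We now apply the packing argument to the random codes of Hsieh \textit{et al}.~\cite{HDW08}. As usual, rates $(R_1,\ldots,R_k)$ are achievable if, for every $\gamma>0$ and all sufficiently large $n$, some code for $n$ channel uses has $|\M_i|\geq2^{n(R_i-\gamma)}$ for all $i$ and average error probability at most $\gamma$. We write $A_S$ for the systems $A_i$ with $i\in S$, and $S^c$ for the complement of $S$. For $k=2$, the region below is (\ref{eq:pentagon}), and we obtain the theorem of Xu and Wilde with the same random encoders and the same entanglement consumption.

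\begin{theorem}[Entanglement-Assisted Simultaneous Decoding]
\label{thm:ea}
Let $\mathcal{N}^{A_1'\cdots A_k'\rightarrow C}$ be a finite-dimensional channel from $k$ senders to Charlie. Let sender $i$ and Charlie share copies of a pure state $|\phi_i\rangle^{A_i'A_i}$, of which Charlie holds $A_i$, and put
\begin{equation}
\rho^{A_1\cdots A_kC}\equiv\mathcal{N}(\phi_1\otimes\cdots\otimes\phi_k).
\end{equation}
Then a simultaneous decoder achieves all rates $R_1,\ldots,R_k\geq0$ such that
\begin{equation}
\sum_{i\in S}R_i\leq I(A_S;C|A_{S^c})_\rho\qquad\text{for every nonempty }S\subseteq\{1,\ldots,k\}.
\label{eq:region}
\end{equation}
For $n$ channel uses, sender $i$ encodes with a unitary on her shares of $n$ copies of $\phi_i$, and Charlie performs the square-root measurement of the received states.
\end{theorem}

\begin{proof}
Fix $\gamma,\epsilon>0$, and put $\delta\equiv\gamma/(2k+4)$ and $|\M_i|\equiv\lceil2^{n(R_i-\gamma)}\rceil$. For every nonempty $S$, the number of competitors satisfies
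\begin{equation}
|\M(m,S)|=\prod_{i\in S}(|\M_i|-1)\leq2^{n\left(I(A_S;C|A_{S^c})_\rho-\gamma\right)}.
\label{eq:count}
\end{equation}

We begin with the code. Take a Schmidt decomposition $|\phi_i\rangle=\sum_j\sqrt{p_i(j)}\,|j\rangle|j\rangle$, and restrict $A_i'$ and $A_i$ to the spans of the Schmidt vectors. For each type $t$ of sequences $j^n$, let $P_t$ be the projector onto the span of the vectors $|j^n\rangle$ of that type, and let $d_t$ be its rank (we suppress the dependence on $i$). For each sender $i$ and message $m_i$, draw an independent copy $U_{i,m_i}$ of the random unitary
\begin{equation}
U\equiv\bigoplus_t(-1)^{b_t}\big(X(x_t)Z(z_t)\big)^T.
\end{equation}
Here $X(x_t)Z(z_t)$ is a Heisenberg-Weyl operator on the range of $P_t$, and the indices $b_t\in\{0,1\}$ and $x_t,z_t\in\{0,\ldots,d_t-1\}$ are independent and uniform. To send $m_i$, sender $i$ applies $U_{i,m_i}^T$ to $A_i'^n$ and transmits this system. The Schmidt coefficients of $|\phi_i\rangle^{\otimes n}$ are constant on each type class, so her operation has the same effect as $U_{i,m_i}$ acting on $A_i^n$. Charlie therefore receives
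\begin{equation}
\sigma_m=U_m\,\rho^{\otimes n}\,U_m^\dag,\qquad U_m\equiv U_{1,m_1}\otimes\cdots\otimes U_{k,m_k}\otimes I^{C^n}.
\end{equation}
In an average over $U$, the signs remove the terms connecting different types, and the Heisenberg-Weyl operators completely depolarize each type class subspace. Hence, for any positive operator $\omega$ on $A_i^n$ and further systems,
\begin{equation}
\E\{U\omega U^\dag\}=\sum_t\frac{P_t}{d_t}\otimes\Tr_{A_i^n}\{P_t\,\omega P_t\}\leq\tau_i\otimes\Tr_{A_i^n}\{\omega\},\qquad\tau_i\equiv\sum_t\frac{P_t}{d_t}.
\label{eq:twirl}
\end{equation}

We next choose the tests. Let $\Pi$ and $\hat{\Pi}_S$ be the $\delta$-typical projectors of $\rho^{\otimes n}$ and $(\rho^{A_{S^c}C})^{\otimes n}$, and let $\Pi_i$ be the sum of the projectors $P_t$ on $A_i^n$ with $d_t\geq2^{n(H(A_i)-\delta)}$. They satisfy
\begin{align}
\Tr\{\Pi\}&\leq2^{n(H(A_1\cdots A_kC)+\delta)},\label{eq:typ-1}\\
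\hat{\Pi}_S\,(\rho^{A_{S^c}C})^{\otimes n}\,\hat{\Pi}_S&\leq2^{-n(H(A_{S^c}C)-\delta)}I,\\
\Pi_i\,\tau_i\,\Pi_i&\leq2^{-n(H(A_i)-\delta)}I,\label{eq:typ-3}
\end{align}
and each accepts $\rho^{\otimes n}$ with probability tending to one. For $\Pi$ and $\hat{\Pi}_S$, these are the basic properties of typical subspaces~\cite{W11}. For $\Pi_i$, the inequality holds by definition. Its acceptance probability tends to one because $d_t\geq(n+1)^{-\dim A_i}2^{nH(t)}$ and the type converges in probability to $p_i$, whose entropy is $H(A_i)$~\cite{CT91}. Define
\begin{equation}
Q_S\equiv\Big(\bigotimes_{i\in S}\Pi_i\Big)\otimes\hat{\Pi}_S,\qquad K_{S,m}\equiv U_m\,\Pi\,Q_S\,U_m^\dag.
\end{equation}
The factors of $Q_S$ act on different systems, so the ordinary union bound applies to them. Thus, for large $n$, both $\Pi$ and $Q_S$ accept $\rho^{\otimes n}$ with probability at least $1-\epsilon$. From $I-\Pi Q_S=(I-Q_S)+(I-\Pi)Q_S$ we get, for every choice of codebooks,
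\begin{equation}
\sqrt{\alpha_S}=\big\Vert\sqrt{\rho^{\otimes n}}\,(I-\Pi Q_S)\big\Vert_2\leq2\sqrt{\epsilon}.
\end{equation}

It remains to bound $\beta_S$. Let $m'\in\M(m,S)$. In $U_m^\dag U_{m'}$, the unitaries of the senders outside $S$ cancel. For $i\in S$, the unitaries $U_{i,m_i'}$ are independent of one another and of $U_m$, and $\tau_i$ commutes with $U_{i,m_i}$. Applying (\ref{eq:twirl}) once for each $i\in S$ therefore gives
\begin{equation}
\E\big\{U_m^\dag\,\sigma_{m'}U_m\big\}\leq\Big(\bigotimes_{i\in S}\tau_i\Big)\otimes(\rho^{A_{S^c}C})^{\otimes n}.
\label{eq:competitor}
\end{equation}
It follows that
\begin{align}
\E\Tr\big\{K_{S,m}\,\sigma_{m'}K_{S,m}^\dag\big\}
&=\Tr\big\{\Pi\,Q_S\,\E\{U_m^\dag\,\sigma_{m'}U_m\}\,Q_S\big\}\\
&\leq2^{-n\left(\sum_{i\in S}H(A_i)+H(A_{S^c}C)-H(A_1\cdots A_kC)-(k+2)\delta\right)}\\
&=2^{-n\left(I(A_S;C|A_{S^c})_\rho-\gamma/2\right)}.
\end{align}
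The inequality combines (\ref{eq:competitor}) with (\ref{eq:typ-1})--(\ref{eq:typ-3}), and the last equality holds because $\rho^{A_1\cdots A_k}$ is a product state. Together with (\ref{eq:count}), this gives $\E\{\beta_S\}\leq2^{-n\gamma/2}$. Theorem~\ref{thm:packing} and the concavity of the square root now yield
\begin{equation}
\E\{\bar{p}_e\}\leq2\cdot3^k\sqrt{\epsilon}+2^k\,2^{-n\gamma/4}.
\end{equation}
The right-hand side is below $\gamma$ for small $\epsilon$ and all large $n$, and some choice of codebooks does at least as well as the average.
\end{proof}

\subsection{The Unassisted Case}

Theorem~\ref{thm:packing} also gives a one-shot bound for channels with classical inputs, of the kind first proved by Sen~\cite{S18}. For $k=2$, the asymptotic statement below recovers Corollary~5 of Ref.~\cite{XW11}, by taking $\rho_x$ to be the output of a quantum channel on a product of signal states.

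\begin{corollary}[Unassisted Simultaneous Decoding]
Let $x=(x_1,\ldots,x_k)\mapsto\rho_x^C$ be a channel with finite input alphabets and a finite-dimensional output. Fix input distributions $p_1,\ldots,p_k$, and put
\begin{equation}
\rho^{X_1\cdots X_kC}\equiv\sum_xp_1(x_1)\cdots p_k(x_k)\,|x\rangle\langle x|\otimes\rho_x.
\end{equation}
Draw all codewords $x_i(m_i)$ independently according to the respective $p_i$, and let $N_S\equiv\prod_{i\in S}(|\M_i|-1)$. For any operators $0\leq T_S\leq I$ on $X_1\cdots X_kC$, the square-root measurement for one channel use satisfies
\begin{equation}
\E\{\bar{p}_e\}\leq\sum_{S\neq\emptyset}\left(2^{|S|}\sqrt{\Tr\{(I-T_S)\rho\}}+\sqrt{N_S\Tr\{T_S(\rho^{X_S}\otimes\rho^{X_{S^c}C})\}}\right).
\label{eq:one-shot}
\end{equation}
For many channel uses, it achieves all nonnegative rates with $\sum_{i\in S}R_i\leq I(X_S;C|X_{S^c})_\rho$ for every nonempty $S$.
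\end{corollary}

\begin{proof}
Let $x(m)$ be the tuple of codewords for $m$, and take $K_{S,m}\equiv\langle x(m)|T_S|x(m)\rangle$. An operator $0\leq K\leq I$ satisfies $(I-K)^2\leq I-K$ and $K^2\leq K$. The first of these gives $\E\{\alpha_S\}\leq\Tr\{(I-T_S)\rho\}$. For $m'\in\M(m,S)$, the tuple $x(m')$ agrees with $x(m)$ outside $S$ and is drawn independently on $S$, so the second gives $\E\{\beta_S\}\leq N_S\Tr\{T_S(\rho^{X_S}\otimes\rho^{X_{S^c}C})\}$. Theorem~\ref{thm:packing} and concavity prove (\ref{eq:one-shot}).

The direct part of the quantum Stein lemma~\cite{HP91} states that, for $r<D(\rho\Vert\theta)$, there are operators $0\leq T_n\leq I$ with $\Tr\{T_n\rho^{\otimes n}\}\rightarrow1$ and $\Tr\{T_n\theta^{\otimes n}\}\leq2^{-nr}$ for large $n$. Apply it separately for each $S$ to $\theta=\rho^{X_S}\otimes\rho^{X_{S^c}C}$, for which $D(\rho\Vert\theta)=I(X_S;C|X_{S^c})_\rho$, and take $r=D(\rho\Vert\theta)-\gamma/2$. With $|\M_i|=\lceil2^{n(R_i-\gamma)}\rceil$ we have $N_S\leq2^{n(r-\gamma/2)}$, so the bound (\ref{eq:one-shot}) for the $n$-fold channel tends to zero.
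\end{proof}

\subsection{Comparison with Earlier Proofs}

The decoder of Xu and Wilde~\cite{XW11} is built from three nested layers of projectors, with the two senders' unitaries placed at different depths. Their analysis applies a fourth projector to the received state, invokes the Hayashi-Nagaoka inequality~\cite{HN03}, and uses the gentle operator lemma repeatedly. Each of the three kinds of error then needs a different calculation, adapted to the order of the projectors. In the proof above, the decoder contains no typical projectors, the senders play symmetric roles, and one calculation covers every $S$.

Wilde's proof~\cite{W26} also treats all sets $S$ on an equal footing. It attaches weak auxiliary labels to the received states, merges the tests through an estimate for the span of tilted subspaces, bounds the error on the enlarged space with Cheng's trace inequality, and finally removes the labels at the cost of a perturbation term. The proof of Theorem~\ref{thm:packing} replaces these four steps and has no tilting parameter to tune.

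The saving comes from the order of the steps. Inequality (\ref{eq:union}) separates the kinds of error before any test has been chosen. By (\ref{eq:dephasing}), we can then approximate $G$ differently in each term, at a cost that does not depend on the dimension or the number of messages.

\section{Conclusion}

We have derived entanglement-assisted simultaneous decoding, for finite-dimensional channels with any fixed number of senders, from the Powers-St\o rmer inequality, H\"{o}lder's inequality, and ordinary typicality. The noncommutativity of the tests for different kinds of error causes no difficulty, because no two of them ever appear in the same operator product.

We have not tried to optimize the error at finite blocklength. The bound (\ref{eq:packing}) contains square roots, whereas Cheng's bound for one sender is linear in the two testing errors~\cite{C23}. It would be interesting to know whether an equally short argument gives a bound for several senders that is linear in $\alpha_S$ and $\beta_S$, with constants depending only on $k$.

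\end{document}
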